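\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{pr}{Property}
\newtheorem{pro}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Pc}{{\rm P}_{\rm c}^{(n)}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\by}[2]{\stackrel{\rm (#1)}{#2}}

\begin{document}

\title{A Short Proof of the Exponential Strong Converse\\
for the Finite-Alphabet Gel'fand--Pinsker Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-alphabet memoryless channel whose i.i.d.\ state
sequence is known noncausally to the sender and is unknown to the
receiver. Oohama proved that every code of length $n$ and rate at least
$R$ is decoded correctly with probability at most $4e^{-nF(R)}$, where
$F$ is an explicit single-letter function. We give a short proof of this
theorem by conditioning on correct decoding and estimating one entropy
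in two ways. The proof removes the factor $4$ and replaces $F$ by a
function $E\geq F$. We also bound $E$ from below at rates above the
capacity, and show that it is the exact strong converse exponent.
\end{abstract}

\section{Introduction}

This paper concerns communication over a discrete memoryless channel
with a random state, when only the sender sees the state sequence and
sees all of it in advance. Its capacity was found by Gel'fand and
Pinsker \cite{GP}, and we refer to it as the GPC. The strong converse is
due to Tyagi and Narayan \cite{TN}, who used image size
characterization. Oohama \cite[Theorem~3]{Oo} then obtained an
exponential bound on the probability of correct decoding that holds at
every block length.

The only earlier proof of that bound known to us is the one in
\cite{Oo}. It passes through an information spectrum inequality, a
pointwise form of the Csisz\'ar sum identity, a Chernoff bound, two
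recursively constructed families of tilted distributions, and
H\"older's inequality. We replace these steps by a computation about as
long as the weak converse. After conditioning on correct decoding,
everything depends on the joint entropy of the message and the state
sequence. Subadditivity bounds this entropy in terms of the rate.
Exchanging the states for the outputs, one letter at a time, bounds it
in terms of the Gel'fand--Pinsker functional. A weighted average of the
two bounds gives an exponent, and Jensen's inequality shows that this
exponent is at least Oohama's.

Conditioning on correct decoding is not our idea. It was introduced for
strong converses by Gu and Effros \cite{GE}, has a precursor in the work
of Csisz\'ar \cite{Cs}, and was extended to distributed problems with
auxiliary random variables by Tyagi and Watanabe \cite{TW} and by Hamad,
Wigger, and Sarkiss \cite{HWS}. Closest to our work are Takeuchi and
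Watanabe \cite{TaW} and especially Watanabe \cite{Wa}, who found the
exact exponents of the one helper and Wyner--Ziv source coding problems,
respectively. Our exponent is the channel coding counterpart of the one
in \cite{Wa}, where two bounds are also combined. These papers treat
problems other than the GPC. Our argument also does without several of
their tools: the superadditivity lemma and time-sharing variable of
\cite{TW,Wa}, the limit of large penalties of \cite{TW}, and the typical
sets and asymptotic Markov chains of \cite{HWS}. The letter-by-letter
exchange is the sum identity of Csisz\'ar and K\"orner \cite{CK},
written as a telescoping sum in the manner of Kramer \cite{Kr}.

The whole proof of Oohama's theorem is in Section~\ref{sec:proof}. The
two appendices prove complements and are not used in that proof.

\section{Coding Problem for the GPC}

Let ${\cal S}$, ${\cal X}$, and ${\cal Y}$ be finite state, input, and
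output alphabets. Let $p_S$ be a distribution on ${\cal S}$ and let
$W(y|x,s)$ be a channel. The pair $(p_S,W)$ is arbitrary but fixed, and
we suppress it in the notation. Logarithms are natural.

A code of length $n$ consists of a finite message set ${\cal K}_n$, a
stochastic encoder $\varphi^{(n)}(x^n|k,s^n)$, and a decoder
$\psi^{(n)}:{\cal Y}^n\to{\cal K}_n$. Write $M:=|{\cal K}_n|$. The
message $K$, the states $S^n$, the inputs $X^n$, and the outputs $Y^n$
have the joint distribution
\begin{equation}
P(k,s^n,x^n,y^n)=\frac1M\,\varphi^{(n)}(x^n|k,s^n)
\prod_{t=1}^n p_S(s_t)W(y_t|x_t,s_t).
\label{eq:P}
\end{equation}
The probability of correct decoding is
$\Pc:=P\{\psi^{(n)}(Y^n)=K\}$. For $R\geq0$, the strong converse
exponent is
\[
G(R):=\inf\Bigl\{-\frac1n\log\Pc\Bigr\},
\]
where the infimum is over all $n\geq1$ and all codes of length $n$ with
$(1/n)\log M\geq R$.

Let $q=q_{USXY}$ be any distribution on
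${\cal U}\times{\cal S}\times{\cal X}\times{\cal Y}$. The auxiliary
alphabet ${\cal U}$ is always finite. Set
\begin{align*}
J(q)&:=I_q(U;Y)-I_q(U;S),\\
\Delta(q)&:=D(q_S\|p_S)+D(q_{Y|USX}\|W|q_{USX})\in[0,\infty].
\end{align*}
In terms of entropies under $q$,
\begin{align}
J(q)&=H(Y)-H(S)+H(S|U)-H(Y|U),\label{eq:J}\\
-\Delta(q)&=H(S)+H(Y|U,S,X)+\Ex_q\log[p_S(S)W(Y|X,S)].\label{eq:D}
\end{align}
We have $\Delta(q)=0$ exactly when $S$ has distribution $p_S$ and $Y$,
given $(U,S,X)$, has distribution $W(\cdot|X,S)$. The capacity theorem
can therefore be stated as follows. We need it only to interpret the
number $C$.

\begin{Th}[Gel'fand and Pinsker \cite{GP}]
The capacity of the GPC is $C:=\max\{J(q):\Delta(q)=0\}$.
\end{Th}

\section{Main Results}

We begin with the exponent function of \cite{Oo}. Let ${\cal Q}$ be the
set of all $q_{USXY}$ with $|{\cal U}|\leq|{\cal S}|+|{\cal Y}|-1$. For
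$\alpha,\beta\geq0$, set
\begin{align}
\omega_q^{(\alpha)}(s,x,y|u)
&:=\log\frac{p_S(s)W(y|x,s)}{q_S(s)q_{Y|USX}(y|u,s,x)}
+\alpha\log\frac{q_{Y|U}(y|u)q_S(s)}{q_{S|U}(s|u)q_Y(y)},
\label{eq:omega}\\
\Omega^{(\alpha,\beta)}
&:=\sup_{q\in{\cal Q}}\log\Ex_q
\exp\bigl\{\beta\omega_q^{(\alpha)}(S,X,Y|U)\bigr\},\notag\\
F(R)&:=\sup_{\alpha,\beta\geq0}
\frac{\alpha\beta R-\Omega^{(\alpha,\beta)}}{1+\beta(1+3\alpha)}.\notag
\end{align}

\begin{rem}\label{rem:variant}
The numerator of the last fraction in (\ref{eq:omega}) contains $q_S(s)$
in the definition given in \cite{Oo}, whereas the proofs there work with
$p_S(s)$ in its place. Our results hold for both versions of $F$.
\end{rem}

The exponent produced by our proof is
\[
E(R):=\sup_{0\leq\lambda\leq1}\{\lambda R-\Gamma^{(\lambda)}\},
\qquad
\Gamma^{(\lambda)}:=\sup_{q\in{\cal Q}}\{\lambda J(q)-\Delta(q)\}.
\]
Since $\Gamma^{(0)}=0$, we have $E(R)\geq0$. Put
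$N:=|{\cal S}|+|{\cal Y}|$.

\begin{pr}\label{pr:E}
\mbox{}
\begin{itemize}
\item[a)] For $\lambda\in[0,1]$ and every $q$, whatever the size of the
finite set ${\cal U}$, we have
$\lambda J(q)-\Delta(q)\leq\Gamma^{(\lambda)}$.
\item[b)] For every $R\geq0$, we have $E(R)\geq F(R)$.
\item[c)] For every $\tau>0$, we have
$E(C+\tau)\geq\tau^2/(4N+2\tau)>0$.
\end{itemize}
\end{pr}

Parts a) and b) are proved in Section~\ref{sec:proof}, and part c) in
Appendix~\ref{app:pos}. The next theorem contains
\cite[Theorem~3]{Oo}, which asserts $\Pc\leq4\exp\{-nF(R)\}$ under the
same hypotheses.

\begin{Th}\label{th:main}
Let $(p_S,W)$ have finite alphabets, and let $R\geq0$ and $n\geq1$.
Every code of length $n$ with $(1/n)\log M\geq R$ satisfies
\[
\Pc\leq\exp\{-nE(R)\}\leq\exp\{-nF(R)\}.
\]
\end{Th}

By Property~\ref{pr:E} c), the decay is exponential at every rate above
the capacity. We also obtain the strong converse of \cite{TN} with a
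remainder of order $\sqrt n$, as in \cite{Oo}, and with constants that
depend on the channel only through $N$.

\begin{co}\label{co:sc}
Let $\varepsilon\in(0,1)$ and $\ell:=\log\frac1{1-\varepsilon}$. Every
code of length $n$ with $\Pc\geq1-\varepsilon$ satisfies
\[
\log M\leq nC+2\sqrt{nN\ell}+2\ell.
\]
\end{co}

Finally, the exponent $E$ cannot be improved. The following analogue of
the results of Arimoto \cite{Ar} and Dueck and K\"orner \cite{DK} for
channels without state is proved in Appendix~\ref{app:tight}.

\begin{Th}\label{th:tight}
For every $(p_S,W)$ with finite alphabets and every $R\geq0$, we have
$G(R)=E(R)$.
\end{Th}

\section{Proofs of the Main Results}\label{sec:proof}

Fix a code. We may assume that $\Pc>0$. Let $Q$ be the distribution
(\ref{eq:P}) conditioned on the event $\{\psi^{(n)}(Y^n)=K\}$. For
$t=1,\ldots,n$, take the usual auxiliary variable
$U_t:=(K,S^{t-1},Y_{t+1}^n)$, and let $q_t$ be the distribution of
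$(U_t,S_t,X_t,Y_t)$ under $Q$.

\begin{pro}\label{pro:key}
For every $\lambda\in[0,1]$,
\[
\log\Pc\leq-\lambda\log M+\sum_{t=1}^n\{\lambda J(q_t)-\Delta(q_t)\}.
\]
\end{pro}

\begin{IEEEproof}
All entropies and expectations in this proof are under $Q$. Set
\[
A:=H(K,S^n)-\sum_{t=1}^nH(S_t).
\]
The ratio $P/Q$ equals $\Pc$ on the support of $Q$. Hence
\begin{align}
\log\Pc=\Ex\log\frac PQ
&\by{a}{\leq}-\log M+H(K,S^n)+H(Y^n|K,S^n,X^n)
+\sum_{t=1}^n\Ex\log[p_S(S_t)W(Y_t|X_t,S_t)]\notag\\
&\by{b}{\leq}-\log M+A-\sum_{t=1}^n\Delta(q_t).
\label{eq:one}
\end{align}
In step (a) we insert (\ref{eq:P}), factor
$Q=Q_{KS^n}Q_{X^n|KS^n}Q_{Y^n|KS^nX^n}$, and drop the term
$-D(Q_{X^n|KS^n}\|\varphi^{(n)}|Q_{KS^n})\leq0$. Step (b) uses
(\ref{eq:D}) and
\[
H(Y^n|K,S^n,X^n)=\sum_{t=1}^nH(Y_t|K,S^n,X^n,Y_{t+1}^n)
\leq\sum_{t=1}^nH(Y_t|U_t,S_t,X_t).
\]

We now bound $A$ twice. Subadditivity of entropy gives
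\begin{equation}
A\leq H(K)\leq\log M.
\label{eq:two}
\end{equation}
Next put $h_t:=H(K,S^t,Y_{t+1}^n)$ for $0\leq t\leq n$. By (\ref{eq:J}),
\[
h_t-h_{t-1}=H(U_t,S_t)-H(U_t,Y_t)=J(q_t)+H(S_t)-H(Y_t).
\]
Here $h_n=H(K,S^n)$, and $h_0=H(Y^n)$ because $K=\psi^{(n)}(Y^n)$ under
$Q$. Summing over $t$ gives
\begin{equation}
A=\sum_{t=1}^nJ(q_t)+H(Y^n)-\sum_{t=1}^nH(Y_t)\leq\sum_{t=1}^nJ(q_t).
\label{eq:three}
\end{equation}
By (\ref{eq:two}) and (\ref{eq:three}),
$A\leq(1-\lambda)\log M+\lambda\sum_tJ(q_t)$. Substituting this in
(\ref{eq:one}) proves the proposition.
\end{IEEEproof}

The two remaining steps do not involve the code. The first is the
standard reduction of the auxiliary alphabet.

\begin{IEEEproof}[Proof of Property \ref{pr:E} a)]
We may assume that $\Delta(q)<\infty$ and that $q_U$ has full support.
Keep $q_{SXY|U}$ fixed, and replace $q_U$ by a vector $r\geq0$ with
\[
\sum_ur(u)q_{S|U}(\cdot|u)=q_S,\qquad
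\sum_ur(u)q_{Y|U}(\cdot|u)=q_Y.
\]
Each of these two groups of equations sums to $\sum_ur(u)=1$. Thus the
system has rank at most $N-1$, and its nonnegative solutions form a
polytope of probability vectors containing $q_U$. On this polytope
$H(S)$ and $H(Y)$ are constant, and the other terms in (\ref{eq:J}) and
(\ref{eq:D}) are linear in $r$. So $\lambda J-\Delta$ is maximized at a
vertex. A vertex has at most $N-1$ nonzero coordinates, and therefore
defines an element of ${\cal Q}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property \ref{pr:E} b)]
Fix $\alpha,\beta\geq0$ and put $\lambda:=\alpha/(1+\alpha)$. Let
$q\in{\cal Q}$ have $\Delta(q)<\infty$. The mean of
$\omega_q^{(\alpha)}$ under $q$ is $\alpha J(q)-\Delta(q)$. For the
variant in Remark~\ref{rem:variant}, it is smaller by
$\alpha D(q_S\|p_S)\leq\alpha\Delta(q)$. In both cases Jensen's
inequality gives
\[
\log\Ex_q\exp\{\beta\omega_q^{(\alpha)}\}
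\geq\beta\,\Ex_q\omega_q^{(\alpha)}
\geq\beta(1+\alpha)\{\lambda J(q)-\Delta(q)\}.
\]
Hence $\Omega^{(\alpha,\beta)}\geq\beta(1+\alpha)\Gamma^{(\lambda)}$.
Since $E(R)\geq0$, we conclude that
\[
\frac{\alpha\beta R-\Omega^{(\alpha,\beta)}}{1+\beta(1+3\alpha)}
\leq\frac{\beta(1+\alpha)}{1+\beta(1+3\alpha)}
\{\lambda R-\Gamma^{(\lambda)}\}\leq E(R).
\]
Now take the supremum over $\alpha$ and $\beta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Proposition~\ref{pro:key} and Property~\ref{pr:E} a) give
$\log\Pc\leq-n\{\lambda R-\Gamma^{(\lambda)}\}$ for all
$\lambda\in[0,1]$. This is the first inequality. The second is
Property~\ref{pr:E} b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{co:sc}]
We may assume that $\tau:=(1/n)\log M-C$ is positive.
Theorem~\ref{th:main} and Property~\ref{pr:E} c) give
$n\tau^2\leq\ell(4N+2\tau)$. Therefore
$n\tau\leq\ell+\sqrt{\ell^2+4nN\ell}\leq2\ell+2\sqrt{nN\ell}$.
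\end{IEEEproof}

\section{Conclusions}

For the finite-alphabet GPC, Oohama's bound follows from two estimates
of $H(K,S^n)$ under the distribution conditioned on correct decoding.
The same estimates give the exact exponent, with prefactor one at every
block length. We have not considered channels with rate-limited state
information at the receiver.

\appendices

\section{Proof of Property \ref{pr:E} c)}\label{app:pos}

Fix $\theta\in[0,1]$ and $q\in{\cal Q}$ with $\Delta(q)<\infty$. As in
\cite{Oo}, we compare $q$ with the distribution $p:=p_S\,q_{UX|S}\,W$,
where $q_{UX|S}(\cdot|s)$ is chosen arbitrarily if $q_S(s)=0$. Then
$\Delta(q)=D(q\|p)$ and $\Delta(p)=0$. On the support of $p$, which
contains that of $q$, set
\[
Z:=\log\frac{p_{U|Y}(U|Y)}{p_{U|S}(U|S)}.
\]
We have $\Ex_pZ=J(p)\leq C$. Summing over the support of $p_{USY}$, we
also have
\begin{align*}
\Ex_pe^{Z}&=\sum_{u,s,y}p_S(s)p_{Y|US}(y|u,s)p_{U|Y}(u|y)\leq|{\cal Y}|,\\
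\Ex_pe^{-Z}&=\sum_{u,s,y}p_Y(y)p_{S|UY}(s|u,y)p_{U|S}(u|s)\leq|{\cal S}|,
\end{align*}
because the middle factors are at most one. Thus $\Ex_pe^{|Z|}\leq N$.
We use these two moments to control a Taylor remainder, a device
familiar from \cite{TCR}:
\begin{align*}
\theta J(q)-(1+\theta)\Delta(q)
&\by{a}{=}\theta\,\Ex_qZ+\theta D(q_{U|Y}\|p_{U|Y}|q_Y)-(1+\theta)D(q\|p)\\
&\by{b}{\leq}\theta\,\Ex_qZ-D(q\|p)
\by{c}{\leq}\log\Ex_pe^{\theta Z}
\by{d}{\leq}\theta C+N\theta^2.
\end{align*}
Step (a) uses $J(q)=\Ex_q\log(q_{U|Y}/q_{U|S})$ and $q_{U|S}=p_{U|S}$.
Step (b) is the chain rule for divergence. Step (c) is Jensen's
inequality applied to $\Ex_q\log(e^{\theta Z}p/q)$. Step (d) uses
$\log v\leq v-1$ and the bound
$e^{\theta z}\leq1+\theta z+\theta^2e^{|z|}$, which follows from the
power series since $0\leq\theta\leq1$.

With $\lambda=\theta/(1+\theta)$, this shows that
$(1+\theta)\Gamma^{(\lambda)}\leq\theta C+N\theta^2$. Hence
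\[
E(C+\tau)\geq\frac{\theta\tau-N\theta^2}{1+\theta}.
\]
At $\theta=\tau/(2N+\tau)$, the right side equals $\tau^2/(4N+2\tau)$.
\hfill\IEEEQED

\section{Proof of Theorem \ref{th:tight}}\label{app:tight}

Theorem~\ref{th:main} gives $G(R)\geq E(R)$. For the reverse inequality,
we first use the random binning scheme of \cite{GP} to show that every
$q$ with $\Delta(q)<\infty$ satisfies
\begin{equation}
G(R)\leq\Delta(q)+\max\{0,R-J(q)\}.
\label{eq:ach}
\end{equation}
The right side is continuous on distributions with a given support, so
we may assume that $q$ is rational. Let $n\to\infty$ through multiples
of a common denominator, and write $\doteq$ for equality up to a factor
$e^{o(n)}$.

We use the standard estimates for types \cite[Ch.~2]{CK}. If $q_{VV'}$
is a type of length $n$ and $v^n$ has type $q_V$, then the set of
sequences having joint type $q_{VV'}$ with $v^n$ has size
$\doteq e^{nH(V'|V)}$. Its probability at the output of a memoryless
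channel $W'$ with input $v^n$ is $\doteq e^{-nD(q_{V'|V}\|W'|q_V)}$.
This includes the case of constant $V$. In particular, a word drawn
uniformly from the type class of $q_U$ has joint type $q_{US}$ with a
given $s^n$ of type $q_S$ with probability $a\doteq e^{-nI_q(U;S)}$. It
has joint type $q_{UY}$ with a given $y^n$ of type $q_Y$ with
probability $b\doteq e^{-nI_q(U;Y)}$.

Let $M:=\lceil e^{nR}\rceil$ and $L:=\lceil1/a\rceil$. Assign $L$ such
words to each message, all drawn independently. The encoder looks among
the words of $K$ for one having joint type $q_{US}$ with $S^n$. If it
finds one, it chooses $X^n$ so that the triple has type $q_{USX}$.
Otherwise it sends a fixed sequence. The decoder lists the messages that
own a word having joint type $q_{UY}$ with $Y^n$. It outputs a uniformly
chosen member of the list, or a fixed message if the list is empty.

Let ${\cal A}$ be the event that the encoder finds a word and that this
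word has joint type $q$ with $(S^n,X^n,Y^n)$. Since
$1-(1-a)^L\geq1-e^{-1}$,
\[
\Pr({\cal A})\doteq e^{-nD(q_S\|p_S)}\,\{1-(1-a)^L\}\,
e^{-nD(q_{Y|USX}\|W|q_{USX})}\doteq e^{-n\Delta(q)}.
\]
On ${\cal A}$ the list contains $K$. Given $K$, the words of the other
messages are independent of the pair $({\bf 1}_{\cal A},Y^n)$. So,
conditionally on ${\cal A}$, the expected number of wrong messages in
the list is at most $MLb$. By convexity of $v\mapsto1/(1+v)$, the
decoder is correct with probability at least $\Pr({\cal A})/(1+MLb)$.
Some realization of the words and of the decoder's random choices does
at least as well. Since $MLb\doteq e^{n(R-J(q))}$, this proves
(\ref{eq:ach}). In particular, $G(R)$ is finite.

Now consider the nonempty set
\[
{\cal B}:=\{(v_0,v_1)\in\mathbb{R}^2:
v_0\geq\Delta(q),\ v_1\geq\Delta(q)+R-J(q)\mbox{ for some }q\}.
\]
It is convex. Indeed, mix two distributions whose auxiliary alphabets
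have been made disjoint. In (\ref{eq:J}) and (\ref{eq:D}), the
conditional entropies and the expectation are affine in the mixing
weight. What remains of $\Delta$ is $-H(S)$, what remains of $\Delta-J$
is $-H(Y)$, and both are convex in that weight.

By (\ref{eq:ach}), ${\cal B}$ does not meet the open quadrant
$\{v_0<G(R),\ v_1<G(R)\}$. A line separating these two convex sets
yields $\lambda\in[0,1]$ such that
$(1-\lambda)v_0+\lambda v_1\geq G(R)$ on ${\cal B}$. Thus
$\Delta(q)+\lambda\{R-J(q)\}\geq G(R)$ for every $q$, and so
$E(R)\geq\lambda R-\Gamma^{(\lambda)}\geq G(R)$.
\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{GP}
S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random
parameters,'' \emph{Probl. Control Inform. Theory}, vol.~9, no.~1,
pp.~19--31, 1980.

\bibitem{TN}
H.~Tyagi and P.~Narayan, ``The Gelfand-Pinsker channel: Strong converse
and upper bound for the reliability function,'' in \emph{Proc. IEEE
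ISIT}, 2009, pp.~1954--1957.

\bibitem{Oo}
Y.~Oohama, ``Strong converse exponent for state dependent channels with
full state information at the sender,'' arXiv:1603.06344, first posted
March 2016. We refer to the revised version with this title.

\bibitem{GE}
W.~Gu and M.~Effros, ``A strong converse for a collection of network
source coding problems,'' in \emph{Proc. IEEE ISIT}, 2009.

\bibitem{Cs}
I.~Csisz\'ar, ``Sanov property, generalized $I$-projection and a
conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, no.~3,
pp.~768--793, 1984.

\bibitem{TW}
H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure
arguments,'' arXiv:1805.04625, 2018.

\bibitem{HWS}
M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Strong converses using typical
changes of measures and asymptotic Markov chains,'' arXiv:2301.06289,
2023.

\bibitem{TaW}
D.~Takeuchi and S.~Watanabe, ``Tight exponential strong converse for
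source coding problem with encoded side information,''
arXiv:2209.10275, 2022.

\bibitem{Wa}
S.~Watanabe, ``Tight exponential strong converses for lossy source
coding with side-information and distributed function computation,''
arXiv:2504.16380, 2025.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems
for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press,
2011.

\bibitem{Kr}
G.~Kramer, ``Teaching IT: An identity for the Gelfand-Pinsker
converse,'' \emph{IEEE Inform. Theory Soc. Newsletter}, vol.~61, no.~4,
2011.

\bibitem{Ar}
S.~Arimoto, ``On the converse to the coding theorem for discrete
memoryless channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~19,
no.~3, pp.~357--359, 1973.

\bibitem{DK}
G.~Dueck and J.~K\"orner, ``Reliability function of a discrete
memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inform.
Theory}, vol.~25, no.~1, pp.~82--85, 1979.

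\bibitem{TCR}
M.~Tomamichel, R.~Colbeck, and R.~Renner, ``A fully quantum asymptotic
equipartition property,'' \emph{IEEE Trans. Inform. Theory}, vol.~55,
no.~12, pp.~5840--5847, 2009.

\end{thebibliography}

\end{document}
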